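\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{Local Stackelberg--Nash controllability of the one-dimensional two-phase Stefan problem with a leader acting in one phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control confined to the liquid cannot bring the one-dimensional two-phase Stefan system to rest. We show that a Stackelberg leader confined to the liquid can do so through its followers. The followers track only the temperature of the liquid, in regions that satisfy a geometric condition, and they take into account their own effect on the interface. Suppose that at least one of them acts in the solid, that the initial temperature is small, and that the targets are small and vanish near the final time. Then there are a leader control and a strict Nash equilibrium that drive both temperatures to zero and the interface to any prescribed admissible position. The control time, the number of followers and the penalization parameters are arbitrary, and no sign is imposed on the temperature. The conclusion fails if no follower acts in the solid, or if the followers treat the interface as given. The optimality system linearized at rest is not controllable. The proof combines the return method, Cauchy problems in Gevrey classes, and a moment problem on a linearly expanding interval.
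\end{abstract}

\section{Introduction}

When a material melts or freezes, heat is conducted in both the liquid and the solid, and the interface moves according to the difference of the two heat fluxes. This is the \emph{two-phase Stefan problem}. The interface stays at the melting temperature, so a source placed in one phase can affect the other only by moving its boundary.

Let $T>0$ and $0<\ell^*<\ell_0<B<L$. The liquid and the solid occupy
\[
Q_\ell^-=\{(x,t):0<x<\ell(t),\ 0<t<T\},\qquad Q_\ell^+=\{(x,t):\ell(t)<x<L,\ 0<t<T\}.
\]
The diffusivity $\nu$ equals a constant $\nu_\pm>0$ in $Q_\ell^\pm$, and $\beta>0$ is the latent heat. We write $g^\pm$ for the one-sided traces of $g$ on the interface, and $[g]=g^+-g^-$. The temperature $y$ and the interface $\ell$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
&y_t-\nu y_{xx}=f\one_{\cO}+\sum_{i=1}^N v_i\one_{\cO_i}&&\text{in }Q_\ell^-\cup Q_\ell^+,\\
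&y(0,t)=y(\ell(t),t)=y(L,t)=0&&\text{in }(0,T),\\
&\beta\ell'=[\nu y_x]&&\text{in }(0,T),\\
&y(\cdot,0)=y_0,\quad \ell(0)=\ell_0.
\end{aligned}\right.
\end{equation}
Here $y_0\in V=\{u\in H_0^1(0,L):u(\ell_0)=0\}$, and the controls are square integrable. A \emph{solution} is a pair $(y,\ell)$ satisfying \eqref{state} with
\[
\begin{gathered}
\ell\in H^1(0,T),\qquad \ell^*<\ell<B\ \text{on }[0,T],\\
y\in L^\infty(0,T;H^1_0(0,L))\cap H^1(0,T;L^2(0,L)),\qquad y_{xx}\in L^2(Q_\ell^\pm).
\end{gathered}
\]
As is usual in null controllability, no sign is imposed on $y$.

For one phase, local null controllability was proved in \cite{FLM} and local controllability to trajectories in \cite{BFS}. The flatness method was applied in \cite{DPRM,CLT}. For two phases, one boundary control suffices for asymptotic stabilization \cite{KK}, but the situation in finite time is different. Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite{AFLS} proved local null controllability with a control in each phase, and showed that it fails when one of the two is removed.

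Recently, de Carvalho, Silva, de Sousa-Neto and Vieira \cite{CSSV} introduced Stackelberg--Nash strategies for the one-phase problem. They obtained local null controllability of the temperature with two strongly penalized followers, each of whom optimizes with the interface held fixed. We consider their cost functionals in the two-phase setting and ask whether the followers can give the leader access to a phase that it cannot control alone.

Throughout, $\cO$ is a nonempty open interval, the sets $\cO_i$ and $\cO_{i,d}$ are nonempty finite unions of open intervals, and
\[
\cO\subset(0,\ell^*),\qquad \cO_{i,d}\subset(0,\ell^*),\qquad \cO_i\subset(0,\ell^*)\cup(B,L).
\]
The controls have the following tasks.
\begin{itemize}
\item \textbf{The leader $f$} wants $y(\cdot,T)=0$ and $\ell(T)=\ell_T$, for a given $\ell_T$.
\item \textbf{The follower $v_i$} wants to minimize
\begin{equation}\label{cost}
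J_i(v_i,y)=\frac12\iint_{\cO_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\iint_{\cO_i\times(0,T)}|v_i|^2\,dx\,dt,
\end{equation}
where $\mu_i>0$ and $y_{i,d}\in L^2(\cO_{i,d}\times(0,T))$.
\end{itemize}
Neither the interface nor the temperature of the solid appears in \eqref{cost}.

\begin{definition}\label{def}
Given $f$, a \emph{Nash equilibrium} is a family $v=(v_1,\dots,v_N)$, together with a solution $(y,\ell)$ of \eqref{state}, such that
\[
J_i(v_i,y)\le J_i(\hat v_i,\hat y)
\]
for every $i$, every $\hat v_i\in L^2(\cO_i\times(0,T))$ and every solution $(\hat y,\hat\ell)$ of \eqref{state} with $v_i$ replaced by $\hat v_i$. It is \emph{strict} if the inequality is strict for $\hat v_i\ne v_i$.

A \emph{frozen equilibrium} is defined in the same way, except that $\hat y$ is computed with $\hat\ell=\ell$ and without the third line of \eqref{state}.
\end{definition}

Frozen equilibria are the ones used in \cite{CSSV}. In a Nash equilibrium each follower knows that a deviation would move the interface, and its problem need not be convex.

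We use the following geometric condition:
\begin{equation}\label{G}\tag{G}
\text{if }c\in\R^N\text{ and }\sum_i c_i\one_{\cO_{i,d}}=0\text{ a.e.\ in }\cO,\text{ then }\sum_i c_i\one_{\cO_{i,d}}=0\text{ a.e.\ in }(0,L).
\end{equation}
For $N=1$ it says that $\cO\cap\cO_{1,d}\neq\emptyset$. For $N=2$ and observation intervals, it holds exactly when one of the configurations (G1), (G2) of \cite{CSSV} holds. The size of the data is
\[
\delta=\|y_0\|_{H^1}+\sum_i\|y_{i,d}\|_{L^2}.
\]

\begin{theorem}\label{main}
Assume \eqref{G}, and assume that $\cO_j\cap(B,L)\ne\emptyset$ for some $j$. Let $\mu_1,\dots,\mu_N>0$ and $0\le T_1<T$. There is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and the targets vanish for $t>T_1$, then for every $\ell_T\in(\ell^*,B)$ there are $f\in L^2(\cO\times(0,T))$ and an associated strict Nash equilibrium such that
\[
y(\cdot,T)=0\ \text{ in }(0,L),\qquad \ell(T)=\ell_T.
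\]
\end{theorem}

For $N=1$ a strict equilibrium is the only equilibrium, so the leader forces the outcome. For several followers we have local uniqueness.

\begin{theorem}\label{unique}
Fix the regions and the coefficients, including the $\mu_i$. There is a set $\cT\subset(0,\infty)$, finite in each bounded interval, such that for $T\notin\cT$ there are $\eta,\eta'>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\|f\|_{L^2}+\delta\le\eta'$, there is exactly one Nash equilibrium with $\|v\|_{L^2}\le\eta$.
\item[(ii)] Under the assumptions of Theorem \ref{main}, if $\delta+|\ell_T-\ell_0|$ is small enough, the controls in that theorem can be chosen with $\|f\|_{L^2}+\delta\le\eta'$ and $\|v\|_{L^2}\le\eta$.
\end{enumerate}
The set $\cT$ is empty if the $\cO_{i,d}$ coincide, and $T\notin\cT$ whenever $T^2\sum_i\mu_i^{-1}<1$.
\end{theorem}

Both the follower in the solid and its awareness of the interface are necessary.

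\begin{theorem}\label{negative}
Let $y_0\not\equiv0$ in $(\ell_0,L)$, and let $f$ be arbitrary. Then $y(\cdot,T)\ne0$ at every frozen equilibrium. If no $\cO_i$ meets $(B,L)$, then $y(\cdot,T)\neq0$ for every solution of \eqref{state}.
\end{theorem}

The last assertion is the obstruction of \cite{AFLS}, here without a sign condition on $y_0$. Thus, under \eqref{G}, \emph{the system is locally controllable in the sense of Theorem \ref{main} if and only if some follower acts in the solid.}

Hierarchical control of partial differential equations goes back to Lions \cite{Lions} and to D\'iaz and Lions \cite{DL}. Exact controllability under Stackelberg--Nash strategies was developed in \cite{AFS,AFGS}. In these two papers and in \cite{CSSV}, the leader could control the system alone, and the point is to show that it still can when followers are present. In Theorem \ref{main} the followers are the reason for controllability. Steering a system through the Nash play of its agents has been studied for finite-dimensional systems by Zhang and Guo \cite{ZG}. We know of no earlier result of this kind for a free-boundary problem.

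The proof has three steps.

\subsubsection*{Step 1. The optimality system}

Small Nash equilibria are given by $v_i=-\mu_i^{-1}\phi^i|_{\cO_i}$, where
\begin{equation}\label{OS}
\left\{\begin{aligned}
&y_t-\nu y_{xx}=f\one_{\cO}-\sum_i\mu_i^{-1}\phi^i\one_{\cO_i}&&\text{in }Q_\ell^\pm,\\
&-\phi^i_t-\nu\phi^i_{xx}=(y-y_{i,d})\one_{\cO_{i,d}}&&\text{in }Q_\ell^\pm,\\
&y=\phi^i=0&&\text{at }x=0,L,\\
&y^\pm=0,\qquad (\phi^i)^\pm=p^i&&\text{in }(0,T),\\
&\beta\ell'=[\nu y_x],\qquad \beta(p^i)'=[\nu y_x\phi^i_x]&&\text{in }(0,T),\\
&y(\cdot,0)=y_0,\quad\ell(0)=\ell_0,\quad\phi^i(\cdot,T)=0.
\end{aligned}\right.
\end{equation}
Frozen equilibria would give $p^i=0$ instead. Adjoint systems with an equation on the interface are familiar in the optimal control of Stefan problems \cite{HZ}. What matters here is that the equation for $p^i$ is quadratic. After linearization at rest, $p^i=0$, the followers are idle in the solid, and the solid is not controllable.

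\subsubsection*{Step 2. Reaching the solid through a follower}

Under \eqref{G}, the leader can prescribe Gevrey Cauchy data for the state and the adjoint states on the liquid side of the interface. While $y_x^-\ne0$, the equation for $p^i$ can be solved for $(\phi_x^i)^-$. Hence $p^i$ becomes a boundary control for $\phi^i$ in the solid. We show that the resulting follower controls suffice to bring the solid to rest, provided that it expands at a small constant speed.

\subsubsection*{Step 3. Controllability of the nonlinear optimality system}

Following Coron's return method \cite{Coron}, we move the interface away from $\ell_0$ and back, and apply Step 2 during this motion. This gives the next result. The norm of $U$ is defined in Section \ref{game}.

\begin{theorem}\label{mainOS}
Let the geometric assumptions of Theorem \ref{main} hold, and let $0\le T_1<T$ with $T\notin\cT$. For every $\eta>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and the targets vanish for $t>T_1$, there are $f$ and a solution $U=(y,\ell-\ell_0,\phi^1,\dots,\phi^N)$ of \eqref{OS} such that $\|f\|_{L^2}+\|U\|\le\eta$ and $U=0$ for $t$ near $T$.
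\end{theorem}

Section \ref{game} studies the followers' game. Sections \ref{liquid} and \ref{solid} treat the liquid and the solid. The theorems are proved in Section \ref{proofs}, and Section \ref{comments} contains comments. Technical lemmas are proved in the appendices.

\section{The followers' game}\label{game}

Fix $\vartheta\in C_c^\infty(\ell^*,B)$ with $\vartheta=1$ near $\ell_0$, and set
\[
h=\ell-\ell_0,\qquad x=\xi+h(t)\vartheta(\xi),\qquad \kappa=1+h\vartheta'.
\]
If $\kappa>0$, this change of variables fixes the interface at $\xi=\ell_0$. It is the identity outside $(\ell^*,B)$ and a translation near $\ell_0$, so it affects neither the control and observation regions nor the interface conditions. We keep the same letters for functions of $(x,t)$ and of $(\xi,t)$. The operators $\pm\partial_t-\nu\partial_x^2$ become
\[
P_h^\pm u=\pm\big(u_t-h'\vartheta\kappa^{-1}u_\xi\big)-\nu\kappa^{-1}(\kappa^{-1}u_\xi)_\xi .
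\]
Let $X$ be the space of $u\in C([0,T];H_0^1(0,L))$ with finite norm
\[
\|u\|_X=\sup_t\|u(t)\|_{H^1}+\|u_t\|_{L^2}+\|u_{\xi\xi}\|_{L^2},
\]
where $u_{\xi\xi}$ is taken separately on each side of $\ell_0$. Put
\[
X_0=\{u\in X:u(\ell_0,\cdot)=0\},\qquad X_1=\{u\in X:u(\ell_0,\cdot)\in H^1(0,T),\ u(\cdot,T)=0\},
\]
with their natural norms. Let $\mathcal H=\{h\in H^1(0,T):h(0)=0\}$, with norm $\|h\|_\infty+\|h'\|_{L^2}$.

The inequality $|u_\xi^\pm|^2\le C\|u_\xi\|(\|u_\xi\|+\|u_{\xi\xi}\|)$ shows that $u_\xi^\pm\in L^4(0,T)$. Hence, for small $h$,
\begin{equation}\label{bilinear}
\|(P_h^\pm-P_0^\pm)u\|_{L^2}\le C\|h\|_{\mathcal H}\|u\|_X,\qquad \|[\nu y_\xi u_\xi]\|_{L^2(0,T)}\le C\|y\|_X\|u\|_X .
\end{equation}
The same constants work on subintervals of $(0,T)$. The map $(h,u)\mapsto P_h^\pm u$ is real analytic for small $h$.

By a \emph{source} we mean a function in $L^2((0,L)\times(0,T))$ that vanishes for $\ell^*<x<B$. The next two lemmas are proved in Appendix \ref{appA}.

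\begin{lemma}\label{wp}
Every solution of \eqref{state} whose right-hand side is a source $F$ satisfies
\begin{equation}\label{energy}
\|y\|_{L^2}\le C(\|F\|_{L^2}+\|y_0\|_{L^2}).
\end{equation}
There is $\eta_0>0$ such that, for $\|F\|_{L^2}+\|y_0\|_{H^1}\le2\eta_0$, there is exactly one solution. The map $S:(F,y_0)\mapsto(y,h)\in X_0\times\mathcal H$ is real analytic, has bounded first and second derivatives, and vanishes at $0$.
\end{lemma}

\begin{lemma}\label{adj}
If $\eta_0$ is small enough, then for $(y,h)=S(F,y_0)$ and any source $g$ there is a unique $\phi\in X_1$ with
\begin{equation}\label{adjeq}
P_h^-\phi=g,\qquad \beta p'=[\nu y_x\phi_x],\qquad\text{where }p=\phi^\pm .
\end{equation}
It satisfies $\|\phi\|_{X_1}\le C\|g\|_{L^2}$, and it vanishes for $t>t_0$ if $g$ does. If $\dot y$ is the derivative of $y$ with respect to $F$ in the direction of a source $w$, then
\begin{equation}\label{duality}
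\iint g\,\dot y=\iint\phi\,w .
\end{equation}
\end{lemma}

Write $\phi=(\phi^1,\dots,\phi^N)$ and $U=(y,h,\phi)\in\cU=X_0\times\mathcal H\times X_1^N$. System \eqref{OS} takes the form $\cM(U)=D$, where $D$ collects $f$, $y_0$ and the targets. The map $\cM$ is real analytic near $0$, with values in a product of $V$ and $L^2$ spaces, and $\cM(0)=0$. We define $\cT$ as the set of $T$ for which $\cM'(0)$ is not an isomorphism.

\begin{lemma}\label{fredholm}
The set $\cT$ is finite in each bounded interval. It is empty if the $\cO_{i,d}$ coincide, and it does not contain $T$ if $T^2\sum_i\mu_i^{-1}<1$.
\end{lemma}

\begin{proof}
Without the terms $\phi^i\one_{\cO_i}$ and $y\one_{\cO_{i,d}}$, the operator $\cM'(0)$ is an isomorphism (see Appendix \ref{appA}). These terms are compact, so it suffices to study the kernel.

In the kernel $p^i=0$. Hence $\phi$, and then $y$, vanish in the solid. In the liquid they solve heat equations with homogeneous Dirichlet conditions, so
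\[
\|y\|_{L^2}\le T\sum_i\mu_i^{-1}\|\phi^i\|_{L^2},\qquad \|\phi^i\|_{L^2}\le T\|y\|_{L^2}.
\]
Thus the kernel is trivial if $T^2\sum_i\mu_i^{-1}<1$. If the $\cO_{i,d}$ coincide, so do the $\phi^i$, and integration by parts gives
\[
\iint_{\cO_{1,d}\times(0,T)}y^2+\sum_i\mu_i^{-1}\iint_{\cO_i\times(0,T)}|\phi^1|^2=0 .
\]
Again the kernel is trivial.

Finally, after rescaling time to $(0,1)$, both the isomorphism and its compact perturbation act between fixed spaces and depend analytically on $T>0$. Their sum is invertible for all small $T$. By the analytic Fredholm theorem, $\cT$ has no accumulation point in $[0,\infty)$.
\end{proof}

We next compare a solution of \eqref{OS} with arbitrary deviations. Let $v_i=-\mu_i^{-1}\phi^i|_{\cO_i}$, and let $(\hat y,\hat\ell)$ be any solution of \eqref{state} with $v_i$ replaced by $v_i+w$. Then
\begin{equation}\label{expand}
J_i(v_i+w,\hat y)-J_i(v_i,y)=\frac12\iint_{\cO_{i,d}\times(0,T)}|\hat y-y|^2+\frac{\mu_i}2\|w\|_{L^2}^2+R_i(0,T),
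\end{equation}
where
\[
R_i(a,b)=\int_a^b\!\!\int_{\cO_{i,d}}(y-y_{i,d})(\hat y-y)-\int_a^b\!\!\int_{\cO_i}\phi^iw .
\]

\begin{lemma}\label{verify}
There is $\eta_1>0$ such that, if $U$ solves \eqref{OS} and $\|U\|+\|f\|_{L^2}+\delta\le\eta_1$, then $|R_i(0,T)|\le\frac{\mu_i}4\|w\|_{L^2}^2$ for all $i$, $w$ and $(\hat y,\hat\ell)$ as above. In particular, $v$ is a strict Nash equilibrium.
\end{lemma}

\begin{proof}
Let $F$ be the right-hand side of the equation for $y$. For small $\eta_1$ we have $\|F\|_{L^2}+\|y_0\|_{H^1}\le\eta_0$.

If $\|w\|\le\eta_0$, both states are given by $S$. By \eqref{duality} and Taylor's formula,
\[
|R_i(0,T)|=\Big|\iint_{\cO_{i,d}\times(0,T)}(y-y_{i,d})(\hat y-y-\dot y)\Big|\le C\eta_1\|w\|^2.
\]
If $\|w\|\ge\eta_0$, then \eqref{energy} gives $\|\hat y-y\|_{L^2}\le C\|w\|$. Therefore $|R_i(0,T)|\le C\eta_1\|w\|\le C\eta_1\eta_0^{-1}\|w\|^2$. In both cases it suffices to take $\eta_1$ small.
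\end{proof}

\section{Prescribing the interface data from the liquid}\label{liquid}

Let $I$ be a compact time interval and $1\le s<2$. For a smooth function $g$ on $I$ with values in a Banach space $\mathcal B$, set
\[
|g|_\rho=\sum_{n\ge0}\frac{\rho^n}{(n!)^s}\sup_I\|\partial_t^ng\|_{\mathcal B}.
\]
The Gevrey class $\cG^s(I;\mathcal B)$ consists of the $g$ with $|g|_\rho<\infty$ for some $\rho>0$. Leibniz' rule and the bound $(n+1)^s\alpha^n\le C(1-\alpha)^{-s}$ give
\begin{equation}\label{gev}
|g_1g_2|_\rho\le|g_1|_\rho|g_2|_\rho,\qquad |g'|_{\alpha\rho}\le\frac{C}{\rho(1-\alpha)^s}|g|_\rho\quad(0<\alpha<1).
\end{equation}
Also, $|g|_\rho\to\sup_I\|g\|$ as $\rho\to0$, and the class is stable under taking reciprocals of functions bounded away from zero. The class $\cG^1$ consists of the analytic functions, while $\cG^s$ contains cut-off functions if $s>1$.

We need two lemmas, proved in Appendix \ref{appB}. The first is a version of the classical solution of the noncharacteristic Cauchy problem for the heat equation; see \cite{Hill,DPRM}.

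\begin{lemma}\label{side}
Let $\Omega$ be a bounded interval. Let $A_0,A_1,A_2\in\cG^s(I;L^\infty(\Omega))$ be matrix-valued, and let $g\in\cG^s(I;L^2(\Omega))$ and $q_0,q_1\in\cG^s(I)$ be vector-valued. The problem
\[
Y_{\xi\xi}=A_2Y_t+A_1Y_\xi+A_0Y+g,\qquad (Y,Y_\xi)=(q_0,q_1)\ \text{ at a given endpoint of }\Omega,
\]
has a unique solution in $\cG^s(I;H^2(\Omega))$. It satisfies $|Y|_{\rho/4}\le C(|q_0|_\rho+|q_1|_\rho+|g|_\rho)$, where $C$ depends only on $s$, $\rho$, $\Omega$ and a bound for the $|A_k|_\rho$.
\end{lemma}

By uniqueness, the solution is \emph{local in time}: on any subinterval of $I$, it depends only on the coefficients and data on that subinterval.

\begin{lemma}\label{forward}
There is $\varepsilon_*>0$, independent of $\rho$, with the following property. Let $|h|_\rho+|h'|_\rho\le\varepsilon_*$, and let $g\in\cG^s(I;L^2(\ell_0,L))$ vanish near the left endpoint of $I$. Then the solution of $P_h^+u=g$ in $(\ell_0,L)\times I$, with zero initial and Dirichlet data, belongs to $\cG^s(I;H^2(\ell_0,L))$, and $|u|_{\rho/2}\le C_\rho|g|_\rho$.
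\end{lemma}

Introduce the vector-valued step functions
\[
m=(\mu_i^{-1}\one_{\cO_i})_{1\le i\le N},\qquad e=(\one_{\cO_{i,d}})_{1\le i\le N}.
\]
Let $E\subset\R^N$ be the span of the values that $e$ takes on intervals of positive length. Condition \eqref{G} says that the values taken on subintervals of $\cO$ already span $E$. When the targets vanish, the equations in the liquid read
\begin{equation}\label{liq}
P_h^+y=f\one_{\cO}-m\cdot\phi,\qquad P_h^-\phi=y\,e\qquad\text{in }(0,\ell_0)\times I.
\end{equation}
We regard them as a system for $Y=(y,\phi)$ with values in $\R\times E$. For given $f$, it has the form required by Lemma \ref{side}.

\begin{proposition}\label{lift}
Assume \eqref{G}, and let $h\in\cG^s(I)$ be such that $\kappa>0$. For every $q\in\cG^s(I;\R\times E)^2$ there are $Y\in\cG^s(I;H^2(0,\ell_0))$ and $f\in\cG^s(I;L^2(\cO))$ satisfying \eqref{liq} and
\[
Y=0\ \text{ near }\xi=0,\qquad (Y,Y_\xi)(\ell_0,\cdot)=q.
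\]
The construction is linear in $q$, local in time and independent of $s$. Moreover, $|Y|_{\rho'}+|f|_{\rho'}\le C|q|_\rho$, where $\rho'$ and $C$ depend on $\rho$, and depend on $h$ only through bounds for $|h|_\rho$ and $|\kappa^{-1}|_\rho$.
\end{proposition}

\begin{proof}
By \eqref{G}, there are a basis $e_1,\dots,e_M$ of $E$ and disjoint compact intervals $\omega_1,\dots,\omega_M\subset\cO$ of positive length such that $e=e_k$ on $\omega_k$. Take another such interval $\omega_0\subset\cO$ to the right of all of them. For $0\le k\le M$, let $\chi_k$ be a smooth function equal to $0$ to the left of $\omega_k$ and to $1$ to its right.

Let $(y^\flat,\phi^\flat)$ be the solution of \eqref{liq} with $f=0$ and Cauchy data $q$ at $\ell_0$. Let $\phi^\sharp=\sum_{k=1}^M\varphi_ke_k$ solve
\[
P_h^-\phi^\sharp=\chi_0y^\flat e
\]
with the same Cauchy data as $\phi^\flat$. Both are given by Lemma \ref{side}. By uniqueness, $\phi^\sharp=\phi^\flat$ to the right of $\omega_0$. To the left of $\omega_0$ we have $\nu_-\partial_\xi^2\varphi_k=-\partial_t\varphi_k$, so $\varphi_k$ belongs to $\cG^s(I;H^4)$ there. Define
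\[
\phi=\sum_{k=1}^M\chi_k\varphi_ke_k,\qquad
y=\chi_0y^\flat-\nu_-\sum_{k=1}^M\big(2\chi_k'\partial_\xi\varphi_k+\chi_k''\varphi_k\big).
\]
For $k\ge1$ we have $\chi_k=1$ on the support of $\chi_0$, and $e=e_k$ on the support of $\chi_k'$. Hence
\[
P_h^-\phi=\chi_0y^\flat e-\nu_-\sum_{k=1}^M\big(2\chi_k'\partial_\xi\varphi_k+\chi_k''\varphi_k\big)e_k=y\,e .
\]
The pair $(y,\phi)$ equals $(y^\flat,\phi^\flat)$ to the right of $\omega_0$ and vanishes to the left of all the $\omega_k$. Thus $f=P_h^+y+m\cdot\phi$ is supported in $\cO$. The other assertions follow from Lemma \ref{side} and \eqref{gev}.
\end{proof}

In particular, the leader can move the interface without causing any reaction in the solid.

\begin{corollary}\label{blind}
Assume \eqref{G}. Let $h\in\cG^s(I)$ be constant near each endpoint of $I$, with $\kappa>0$. There are $y,\phi,f$ of class $\cG^s$ in time that satisfy the first five lines of \eqref{OS} on $I$ with zero targets. They vanish near the endpoints of $I$, and
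\[
y=0\ \text{ in the solid},\qquad \phi=0\ \text{ for }x\ge\ell^* .
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{lift} with the data $y=0$, $\nu_-y_\xi=-\beta h'$ and $\phi=\phi_\xi=0$, and extend $(y,\phi)$ by zero to the solid. Since $e=0$ on $(\ell^*,\ell_0)$, uniqueness in Lemma \ref{side} gives $\phi=0$ there. Both interface equations hold.
\end{proof}

\section{Null controllability of the solid through a follower}\label{solid}

In this section $r$ is a rescaled distance to the wall $x=L$, and $1<s<2$. For $z\in\cG^s$, the solution of $\varphi_t+\varphi_{rr}=0$ with $\varphi=0$ and $\varphi_r=z$ at $r=0$ is
\[
\varphi_z(r,t)=\sum_{n\ge0}(-1)^nz^{(n)}(t)\frac{r^{2n+1}}{(2n+1)!}.
\]

\begin{proposition}\label{moment}
Let $c,R>0$ with $cR<1$, and let $R/c\le\tau_1<\tau_2$. Let $m_*$ be a real step function on $(0,\infty)$ that vanishes for $r>R$ and is not a.e.\ zero. There are a compact interval $K\subset(\tau_1,\tau_2)$ and $\rho,C>0$ with the following property. For every $u_1\in H^1_0(0,c\tau_1)$ there is a real $z\in\cG^s([\tau_1,\tau_2])$, supported in $K$, such that $|z|_\rho\le C\|u_1\|_{L^2}$ and the solution of
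\begin{equation}\label{expanding}
\left\{\begin{aligned}
&u_t-u_{rr}=-m_*\varphi_z&&\text{for }0<r<ct,\ \tau_1<t<\tau_2,\\
&u(0,t)=u(ct,t)=0,\qquad u(\cdot,\tau_1)=u_1
\end{aligned}\right.
\end{equation}
vanishes for $t\ge\max K$.
\end{proposition}

The proof uses the moment method \cite{FR}, with adjoint solutions supplied by the Appell transform \cite{Widder}.

\begin{proof}
\textbf{Step 1. The moment conditions.} Put $\omega=\pi/c$ and, for $k\ge1$,
\begin{equation}\label{psi}
\psi_k(r,t)=t^{-1/2}e^{(r^2/4-k^2\omega^2)/t}\sin\frac{k\omega r}t
=\frac{e^{-(k\omega-\ii r/2)^2/t}-e^{-(k\omega+\ii r/2)^2/t}}{2\ii\,t^{1/2}}.
\end{equation}
These functions are entire in $r$, solve $\psi_t+\psi_{rr}=0$, and vanish at $r=0$ and $r=ct$. For each $t$ they are complete in $L^2(0,ct)$. Moreover,
\[
\frac d{dt}\int_0^{ct}u\psi_k\,dr=-\int_0^R m_*\varphi_z\psi_k\,dr .
\]
It therefore suffices to obtain
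\begin{equation}\label{mom}
\int_K\int_0^R m_*\varphi_z\psi_k\,dr\,dt=a_k:=\int_0^{c\tau_1}u_1\psi_k(\cdot,\tau_1)\,dr\qquad(k\ge1).
\end{equation}
Note that $|a_k|\le Ce^{-k^2\omega^2/\tau_1}\|u_1\|_{L^2}$. We may look for a complex $z$ and then take its real part.

\smallskip
\textbf{Step 2. Reduction to exponentials.} Take $z=Z'$, with $Z\in\cG^s$ supported in $K$. Integrating by parts term by term and using $\partial_t\psi_k=-\partial_r^2\psi_k$, we get
\[
\int_K\varphi_z\psi_k\,dt=\int_KZ\sum_{n\ge0}(-1)^n\frac{r^{2n+1}}{(2n+1)!}\,\partial_r^{2n+2}\psi_k(r,t)\,dt .
\]
Both series converge uniformly. By Taylor's formula, the last one equals
\[
\frac{(\partial_r\psi_k)(r+\ii r,t)-(\partial_r\psi_k)(r-\ii r,t)}{2\ii}=\partial_r\Psi_k(r,t),
\]
where
\[
\Psi_k(r,t)=\frac1{2\ii}\left(\frac{\psi_k((1+\ii)r,t)}{1+\ii}-\frac{\psi_k((1-\ii)r,t)}{1-\ii}\right).
\]
Let $r_j>0$ be the jump points of $m_*$; there is at least one. Since $\Psi_k(0,t)=0$,
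\[
\int_0^R m_*\,\partial_r\Psi_k\,dr=\sum_j\big(m_*(r_j-)-m_*(r_j+)\big)\Psi_k(r_j,t).
\]
(This is an instance of the vertex formulas for integrals of holomorphic functions over polygons \cite{Davis}.) Let $\mathcal Z$ be the set of the points $(\pm1\pm\ii)r_j/2$, which are pairwise distinct. Set $Z=t^{-3/2}W$ and
\[
\widehat W(\lambda)=\int_KW(t)e^{-\lambda/t}t^{-2}\,dt .
\]
By \eqref{psi}, conditions \eqref{mom} become
\begin{equation}\label{mom2}
\sum_{\zeta\in\mathcal Z}\alpha_\zeta\,\widehat W\big((k\omega+\zeta)^2\big)=a_k\qquad(k\ge1),
\end{equation}
with coefficients $\alpha_\zeta\ne0$ independent of $k$.

Since $cR<1$, we have $|\zeta|\le R/\sqrt2<\omega/2$. Hence the numbers $k\omega+\zeta$ are pairwise distinct and have positive real part, so their squares are distinct too. Fix $\zeta_0\in\mathcal Z$ and put $\lambda_k=(k\omega+\zeta_0)^2$. We shall arrange that $\widehat W(\lambda_k)=a_k/\alpha_{\zeta_0}$ and that $\widehat W$ vanishes at the other points in \eqref{mom2}.

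\smallskip
\textbf{Step 3. Interpolation.} Because $\mathcal Z=-\mathcal Z$ has an even number of elements,
\[
\Pi(\lambda)=\prod_{\zeta\in\mathcal Z}\sin\big(c(\sqrt\lambda-\zeta)\big)
\]
is an entire function of $\lambda$. It vanishes at every $(k\omega+\zeta)^2$ and satisfies $|\Pi(\lambda)|\le Ce^{C|\lambda|^{1/2}}$. As $0<c|\zeta_0-\zeta|<\pi$ for $\zeta\ne\zeta_0$,
\[
|\Pi'(\lambda_k)|=\frac{c}{2|k\omega+\zeta_0|}\prod_{\zeta\ne\zeta_0}|\sin (c(\zeta_0-\zeta))|\ge\frac1{Ck}.
\]
The entire function
\[
\Pi_k(\lambda)=\frac{\Pi(\lambda)}{\Pi'(\lambda_k)(\lambda-\lambda_k)}
\]
equals $1$ at $\lambda_k$ and $0$ at all the other points in \eqref{mom2}. Using the maximum principle in $|\lambda-\lambda_k|\le1$, we have $|\Pi_k(\lambda)|\le Cke^{C|\lambda|^{1/2}}$ everywhere. By Cauchy's estimate on $|\lambda|=n^2$, its $n$-th Taylor coefficient is at most $Ck(C/n^2)^n$ for $n\ge1$.

Let $K$ be any compact interval of positive length in $(\tau_1,\tau_2)$, and let $\mathcal D=-t^2\partial_t$. For $g$ supported in $K$ we have $\widehat{\mathcal Dg}(\lambda)=\lambda\hat g(\lambda)$. Applying \eqref{gev} $n$ times with $\alpha=2^{-1/n}$ gives $|\mathcal D^ng|_{\rho/2}\le(Cn^s)^n|g|_\rho$. Since $s<2$, it follows that
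\[
|\Pi_k(\mathcal D)g|_{\rho/2}\le Ck|g|_\rho,\qquad \widehat{\Pi_k(\mathcal D)g}=\Pi_k\,\hat g .
\]
Choose $b\in\cG^s$ supported in $K$ with $\int b\,t^{-2}dt=1$. Take $\rho$ so small that, on $K$, we have $|b|_\rho<\infty$ and $\gamma:=1/\tau_1-|1/t|_\rho>0$. Define
\[
W=\frac1{\alpha_{\zeta_0}}\sum_{k\ge1}a_k\,\Pi_k(\mathcal D)\big(b\,e^{\lambda_k/t}\big).
\]
We have $|e^{\lambda_k/t}|_\rho\le\exp(|\lambda_k|\,|1/t|_\rho)$ and $|\lambda_k|\le k^2\omega^2+Ck$. Therefore
\[
|W|_{\rho/2}\le C\|u_1\|_{L^2}\sum_{k\ge1}ke^{-\gamma k^2\omega^2+Ck}\le C\|u_1\|_{L^2}.
\]
The function $W$ is supported in $K$, and $\widehat W$ has the required values. Thus $z=\operatorname{Re}(t^{-3/2}W)'$ proves the proposition, with radius $\rho/4$.
\end{proof}

\begin{remark}
On a fixed interval $(0,R')$, the $k$-th moment contains the factor
\[
\int m_*(r)\sin(k\pi r/R')\sinh(k\pi r/R')\,dr,
\]
which can vanish. The motion of the interface separates the exponents in \eqref{mom2} and removes any arithmetic condition on the $\cO_i$. Moving point controls have a similar effect \cite{Khapalov}.
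\end{remark}

\section{Solving the multi-objective two-phase problem}\label{proofs}

\subsection{Proof of Theorem \ref{mainOS}}

Take $s=3/2$. Choose a compact interval $I_0\subset(T_1,T)$ and points $t_0<t_1<t_2$ in its interior, and put $I=[t_0,t_2]$.

\subsubsection*{Step 1. A trajectory from rest to rest}

Fix $h_1\in\cG^s([0,T])$ with compact support in $(T_1,T)$ and $h_1'=-1$ on $I_0$. For small $\varepsilon>0$, Corollary \ref{blind} with $\bar h=\varepsilon h_1$ gives a control $\bar f$ and a solution $\bar U=(\bar y,\bar h,\bar\phi)$ of \eqref{OS} with zero data. They vanish near $t=0$ and $t=T$, and
\begin{equation}\label{ref}
\|\bar U\|+\|\bar f\|_{L^2}\le C\varepsilon,\qquad \nu_-\bar y_x^-=\beta\varepsilon\ \text{ on }I_0,\qquad (\bar y,\bar\phi)=0\ \text{ in the solid}.
\end{equation}
The construction is local in time and $\bar h$ is affine on $I_0$. Hence Proposition \ref{lift} with $s=1$ shows that $\bar f\in\cG^1(I_0;L^2(\cO))$.

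We fix $\varepsilon$ small, subject to finitely many conditions that appear below, and then take $\delta$ small. The notation $g=O(\delta)$ means that $|g|_\rho\le C\delta$ on $I$, with $\rho,C>0$ that may depend on $\varepsilon$ but not on the data. States are measured in $H^2$ on each side of $\ell_0$, and right-hand sides in $L^2$.

The next lemma, proved in Appendix \ref{appB}, allows us to start from rough data. Smoothing is used before flatness in the same spirit in \cite{MRR}.

\begin{lemma}\label{analytic}
If $\varepsilon$, and then $\delta$, are small enough, system \eqref{OS} with $f=\bar f$ has a solution $U^0=(y^0,h^0,\phi^0)$ such that $\|U^0-\bar U\|\le C\delta$ and $U^0-\bar U=O(\delta)$.
\end{lemma}

For $t>T_1$, the function $\phi^0$ takes values in $E$. Indeed, if $a\perp E$, then $a\cdot\phi^0$ solves \eqref{adjeq} with a source equal to $y^0\,a\cdot e=0$ for $t>T_1$, and Lemma \ref{adj} applies.

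We now construct on $I$ a solution that agrees with $U^0$ near $t_0$ and with $\bar U$ near $t_2$. Take $\theta\in\cG^s(I)$ with $\theta=1$ near $t_0$ and $\theta=0$ on $[t_1,t_2]$, and prescribe the interface by
\[
h=\bar h+\theta(h^0-\bar h)=\bar h+O(\delta).
\]
For small $\varepsilon$, $\delta$ and $\rho$ we have $|h|_\rho+|h'|_\rho\le\varepsilon_*$ and $|\kappa^{-1}|_\rho\le2$. The constants of Section \ref{liquid} are therefore independent of the data.

\subsubsection*{Step 2. The solid}

Let $j$ be such that $\cO_j$ meets $(B,L)$, and let $e_*\in E$ be a value of $e$ on a subinterval of $\cO_{j,d}$. Its entries are nonnegative and its $j$-th entry is $1$. Hence the step function $m\cdot e_*$ is not a.e.\ zero on $(B,L)$.

Let $z=O(\delta)$ be a scalar function supported in $(t_1,t_2)$, to be chosen. Define $\phi$ in $(\ell_0,L)\times I$ by Lemma \ref{side} as the solution of
\[
P_h^-\phi=0,\qquad \phi(L,\cdot)=0,\qquad \phi_\xi(L,\cdot)=\theta\,\phi^0_\xi(L,\cdot)-\nu_+^{-1/2}z\,e_* .
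\]
Then $\phi$ is $E$-valued, $\phi=O(\delta)$, $\phi=\phi^0$ near $t_0$, and $\phi=0$ near $t_2$. Define $y$ in the same region by
\[
P_h^+y=-m\cdot\phi,\qquad y(\ell_0,\cdot)=y(L,\cdot)=0,\qquad y(\cdot,t_0)=y^0(\cdot,t_0).
\]
The function $P_h^+(y-\theta y^0)=-m\cdot\phi-P_h^+(\theta y^0)$ is $O(\delta)$ and vanishes near $t_0$. Hence $y=y^0$ near $t_0$, and $y=O(\delta)$ by Lemma \ref{forward}. The state $y(\cdot,t_1)$ does not depend on $z$. Taking $z=0$ shows that its norm is at most $C\delta$.

On $[t_1,t_2]$ we have $h'=-\varepsilon$. Put
\[
r=\frac{L-x}{\sqrt{\nu_+}},\qquad c=\frac{\varepsilon}{\sqrt{\nu_+}},\qquad R=\frac{L-B}{\sqrt{\nu_+}} .
\]
After a translation of time, the solid is the region $0<r<ct$, where $ct>R$. There $\phi=\varphi_ze_*$, and $y$ solves \eqref{expanding} with $m_*$ given by the restriction of $m\cdot e_*$ to $(B,L)$. For small $\varepsilon$ we have $cR<1$. Proposition \ref{moment} then provides $z=O(\delta)$ such that $y=0$ in the solid for $t$ near $t_2$.

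\subsubsection*{Step 3. The interface}

We define Cauchy data $q$ on the liquid side by solving the interface conditions of \eqref{OS}:
\begin{equation}\label{transfer}
\begin{aligned}
&y^-=0,&\qquad& \nu_-y_x^-=\nu_+y_x^+-\beta h',\\
&\phi^-=\phi^+,&&\phi_x^-=\frac{\nu_+y_x^+\phi_x^+-\beta(\phi^+)'}{\nu_+y_x^+-\beta h'} .
\end{aligned}
\end{equation}
The denominator is $\beta\varepsilon+O(\delta)$. For small $\delta$, a Neumann series bounds its reciprocal by $2/(\beta\varepsilon)$ in the norm $|\cdot|_\rho$. The numerator is $E$-valued and $O(\delta)$. Thus $q=\bar q+O(\delta)$, where $\bar q$ denotes the Cauchy data of $\bar Y=(\bar y,\bar\phi)$.

Both $U^0$ and $\bar U$ satisfy \eqref{transfer} on $I$. Consequently $q$ equals the Cauchy data of $Y^0=(y^0,\phi^0)$ near $t_0$, and it equals $\bar q$ near $t_2$.

\subsubsection*{Step 4. The liquid}

Let $Y^1$ solve \eqref{liq}, with the new $h$ and with $f=\bar f$, for the Cauchy data
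\[
Y^1(0,\cdot)=0,\qquad Y^1_\xi(0,\cdot)=\theta\,Y^0_\xi(0,\cdot).
\]
Recall that $\bar Y=0$ near $\xi=0$. By uniqueness in Lemma \ref{side}, $Y^1=Y^0$ near $t_0$ and $Y^1=\bar Y$ near $t_2$. The difference $Y^1-\bar Y$ solves a Cauchy problem with data $O(\delta)$ and with sources $(P_{\bar h}^+-P_h^+)\bar y$ and $(P_{\bar h}^--P_h^-)\bar\phi$, which are also $O(\delta)$. Hence $Y^1=\bar Y+O(\delta)$.

Let $q^1$ be the Cauchy data of $Y^1$ at $\ell_0$. Then $q-q^1$ is $O(\delta)$ and vanishes near $t_0$ and $t_2$. Proposition \ref{lift}, applied to $q-q^1$, gives $(Y^2,f^2)$ with the same two properties. In the liquid we set
\[
(y,\phi)=Y^1+Y^2,\qquad f=\bar f+f^2 .
\]
This solves \eqref{liq}, vanishes at $\xi=0$, and has Cauchy data $q$ at the interface. By \eqref{transfer}, the first five lines of \eqref{OS} hold on $I$.

Extend $(U,f)$ by $(U^0,\bar f)$ for $t<t_0$ and by $(\bar U,\bar f)$ for $t>t_2$. We obtain a solution $U\in\cU$ of \eqref{OS} that vanishes near $T$, with
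\[
\|U\|+\|f\|_{L^2}\le C\varepsilon+C_\varepsilon\delta .
\]
This is at most $\eta$ if first $\varepsilon$ and then $\delta_0$ are small enough. \qed

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{fredholm} we can choose $T_2\in(T_1,T)\setminus\cT$. Let $\eta_1$ be the constant of Lemma \ref{verify} for the horizon $T_2$. Apply Theorem \ref{mainOS} on $(0,T_2)$ with $\eta=\eta_1/2$, and take $\delta_0\le\eta_1/2$. This choice does not depend on $\ell_T$. Near $T_2$ we have $y=0$, $\phi=0$ and $\ell=\ell_0$.

On $[T_2,T]$ put $h=(\ell_T-\ell_0)h_2$, where $h_2\in\cG^{3/2}$ has values in $[0,1]$, equals $0$ near $T_2$ and equals $1$ near $T$. Since $\ell^*<\ell_T<B$, we can choose $\vartheta$ for this time interval so that $1+(\ell_T-\ell_0)\vartheta'>0$. Then $\kappa>0$, and Corollary \ref{blind} continues our solution of \eqref{OS} up to $T$, with $y(\cdot,T)=0$ and $\ell(T)=\ell_T$.

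It remains to check that $v_i=-\mu_i^{-1}\phi^i|_{\cO_i}$ is an equilibrium on the whole of $(0,T)$. Consider any deviation $w$ and any corresponding solution $(\hat y,\hat\ell)$. In $(0,\ell^*)\times(T_2,T)$,
\[
(\partial_t-\nu_-\partial_x^2)(\hat y-y)=w\one_{\cO_i},\qquad (-\partial_t-\nu_-\partial_x^2)\phi^i=y\one_{\cO_{i,d}} .
\]
On this time interval, $\phi^i$ vanishes near $x=0$, for $x\ge\ell^*$, and near $t=T_2$ and $t=T$. It is of class $H^2$ across $x=\ell^*$. Integration by parts therefore gives $R_i(T_2,T)=0$ exactly. Lemma \ref{verify} bounds $R_i(0,T_2)$, and \eqref{expand} yields
\[
J_i(v_i+w,\hat y)-J_i(v_i,y)\ge\frac{\mu_i}4\|w\|_{L^2}^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{unique}}

The assertions about $\cT$ are Lemma \ref{fredholm}. For $T\notin\cT$, the map $\cM$ is a diffeomorphism between neighborhoods of $0$.

If $\eta$ and $\eta'$ are small, the state of any equilibrium with $\|v\|\le\eta$ is given by $S$, and so is the state after any small deviation. Differentiating $J_i$ and using \eqref{duality}, we get $\mu_iv_i+\phi^i=0$ on $\cO_i$. Thus the equilibrium comes from a solution of $\cM(U)=D$ with $\|U\|\le C(\eta+\eta')$, and such a solution is unique.

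Conversely, decrease $\eta'$ while keeping $\eta$ fixed. The solution given by the inverse function theorem then has $\|v\|\le\eta$, and it is an equilibrium by Lemma \ref{verify}. This proves (i).

In the proof of Theorem \ref{main}, the controls on $(0,T_2)$ can be made arbitrarily small by Theorem \ref{mainOS}. If $|\ell_T-\ell_0|$ is small, we can keep the original $\vartheta$ on $(T_2,T)$, and Proposition \ref{lift} bounds the controls there by $C|\ell_T-\ell_0|$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{negative}}

If $\ell$ is held fixed, the restriction of $v_i$ to the solid has no effect on the liquid and only adds to $J_i$. It therefore vanishes at a frozen equilibrium. In both cases of the theorem, $y$ thus solves the homogeneous heat equation in the solid. We conclude by the backward uniqueness argument of \cite{BT}.

The function $u(r,t)=y(L-r(L-\ell(t)),t)$ satisfies Dirichlet conditions on $(0,1)$ and
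\[
u_t=a(t)u_{rr}+b(t)\,ru_r,\qquad a=\frac{\nu_+}{(L-\ell)^2},\qquad b=-\frac{\ell'}{L-\ell}\in L^2(0,T).
\]
As long as $u(t)\ne0$, the quotient $\Lambda=\|u_r\|^2/\|u\|^2$ satisfies, with $g=-u_{rr}-\Lambda u$,
\[
\Lambda'=\frac{-2a\|g\|^2+2b\,(ru_r,g)}{\|u\|^2}\le\frac{b^2}{2a}\Lambda,\qquad (\log\|u\|)'\ge-a\Lambda-|b|\Lambda^{1/2}.
\]
Hence $\Lambda$ stays bounded and $\log\|u\|$ stays bounded from below. Therefore $u(T)\neq0$. \qed

\section{Comments and conclusions}\label{comments}

\begin{itemize}
\item The mechanism can be described as follows. By heating the solid, a follower moves the interface. When $y_x^-\ne0$, this changes the temperature that the follower is tracking. The leader shapes the tracking error so that the follower's best response is exactly the control that brings the solid to rest. A follower who treats the interface as given has no such incentive.

\item Suppose that $y_0=0$ in the solid and that all the $\cO_i$ lie in the liquid. Then \eqref{state} is the one-phase system of \cite{CSSV} without potential. The proof of Theorem \ref{mainOS} applies with $z=0$. Under \eqref{G} and the same assumptions on the data, the conclusions of Theorems \ref{main} and \ref{unique} therefore hold for that system as well.

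\item Two of our assumptions are stronger than those of \cite{CSSV}. The equation has no potential $a(x,t)$, and the targets vanish near $T$ instead of merely decaying. Both are used to obtain Gevrey regularity in time, and the explicit functions \eqref{psi} use the constant coefficients in the solid.

\item The reference trajectory \eqref{ref} contains supercooled liquid, and we do not address sign constraints. We also leave open large initial data, followers who observe the solid, higher dimensions, and the existence of other, large equilibria when $N\ge2$.
\end{itemize}

\appendix

\section{The state and adjoint systems}\label{appA}

\subsection*{Proof of Lemma \ref{wp}}

Since $y$ vanishes on the interface, $\frac12\frac d{dt}\int y^2+\int\nu y_x^2=\int Fy$. This gives \eqref{energy}.

Consider the analytic map
\[
(y,h)\mapsto\big(P_h^+y,\ \beta h'-[\nu y_\xi],\ y(\cdot,0)\big)
\]
from a neighborhood of $0$ in $X_0\times\mathcal H$ to $L^2\times L^2\times V$. Its derivative at $0$ is inverted by solving two Dirichlet problems for the heat equation and then integrating in time. The inverse function theorem gives $S$.

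Let $(y,\ell)$ be any solution with the same small data, and let $n(t)$ be the norm of $(y,h)$ on $(0,t)$. While $n$ is small, it is well defined and continuous, and $n(0+)=\|y_0\|_{H^1}$. By \eqref{bilinear},
\[
n(t)\le C(\|F\|_{L^2}+\|y_0\|_{H^1})+Cn(t)^2,
\]
with $C$ independent of $t$. By continuity, $n\le2C(\|F\|_{L^2}+\|y_0\|_{H^1})$ up to time $T$. Hence $(y,h)=S(F,y_0)$. \qed

\subsection*{Proof of Lemma \ref{adj}}

The map $\phi\mapsto(P_0^-\phi,\beta p')$ is an isomorphism from $X_1$ onto $L^2\times L^2$. To invert it, one first finds $p\in H^1$ with $p(T)=0$, and then solves a Dirichlet problem on each side. The bounds are uniform on all intervals $(t_0,T)$. By \eqref{bilinear} and a Neumann series, the same holds for \eqref{adjeq}. This proves everything except \eqref{duality}.

Let $(\hat y,\hat\ell)$ be the solution with source $F+\tau w$ for small $\tau$, and let $\hat\nu$ be its diffusivity. In the variable $x$, multiplication by $\phi$ gives
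\[
\iint(F+\tau w)\phi=\iint\big(\hat y_t\phi+(\hat\nu\hat y)_x\phi_x\big)+\beta\int_0^T\hat\ell'\,\phi(\hat\ell,t)\,dt .
\]
Here $\hat\nu\hat y$ belongs to $H_0^1(0,L)$. Subtract the same identity for $(y,\ell)$ and integrate by parts. With $k=\hat\ell-\ell$, and using $k(0)=p(T)=0$, we find
\begin{equation}\label{diff}
\begin{aligned}
\tau\iint w\phi-\iint g(\hat y-y)={}&-\iint(\hat\nu-\nu)\hat y\,\phi_{xx}-\int_0^T(\hat\nu\hat y)(\ell,t)\,[\phi_x]\,dt\\
&+\beta\int_0^T\hat\ell'\big(\phi(\hat\ell,t)-\phi(\ell,t)\big)dt-\beta\int_0^Tkp'\,dt .
\end{aligned}
\end{equation}
By Lemma \ref{wp}, $\|k\|_{H^1}\le C|\tau|$, and the traces of $\hat y_x$ on $\hat\ell$ differ from those of $y_x$ on $\ell$ by at most $C|\tau|$ in $L^4(0,T)$.

The first integrand on the right is supported between the two interfaces. Its integral is bounded by
\[
C\int_0^T|k|^{3/2}\|\hat y_x\|_{L^\infty}\|\phi_{xx}\|_{L^2}\,dt\le C|\tau|^{3/2}.
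\]
Let $\sigma\in\{+,-\}$ be the sign of $k(t)$. Taylor's formula between the interfaces gives
\[
\begin{aligned}
\big|(\hat\nu\hat y)(\ell,t)+k\,(\hat\nu\hat y_x)^{-\sigma}\big|&\le C|k|^{3/2}\|\hat y_{xx}\|_{L^2},\\
\big|\phi(\hat\ell,t)-\phi(\ell,t)-k\,\phi_x^\sigma\big|&\le C|k|^{3/2}\|\phi_{xx}\|_{L^2}.
\end{aligned}
\]
Since $\beta\ell'=[\nu y_x]$, the right-hand side of \eqref{diff} differs by at most $C|\tau|^{3/2}$ from
\[
\int_0^Tk\,\Big((\nu y_x)^{-\sigma}[\phi_x]+[\nu y_x]\phi_x^\sigma-\beta p'\Big)dt .
\]
For either sign, $a^{-\sigma}[b]+[a]b^\sigma=[ab]$. Hence this integral vanishes by \eqref{adjeq}. Dividing \eqref{diff} by $\tau$ and letting $\tau\to0$ gives \eqref{duality}. \qed

\section{Regularity in time}\label{appB}

\subsection*{Proof of Lemma \ref{side}}

We may assume that the data are given at the left endpoint $\xi=0$. Let $\mathcal I=\int_0^\xi$, and write $Y=q_0+\xi q_1+\mathcal I^2Z$. The equation becomes
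\[
Z=\tilde g+\mathcal KZ,\qquad \mathcal K=A_2\partial_t\mathcal I^2+A_1\mathcal I+A_0\mathcal I^2,
\]
where $|\tilde g|_{\rho/2}\le C(|q_0|_\rho+|q_1|_\rho+|g|_\rho)$.

To estimate $\mathcal K^n$, use the norm $\|e^{-n\xi}\,\cdot\,\|_{L^2(\Omega)}$, in which $\mathcal I$ has norm at most $1/n$. Apply \eqref{gev} $n$ times with $\alpha=2^{-1/n}$. Returning to the usual norm, we get
\[
|\mathcal K^nZ|_{\rho/4}\le e^{n|\Omega|}\big(Cn^{s-2}+Cn^{-1}\big)^n|Z|_{\rho/2}.
\]
Since $s<2$, the series $Z=\sum_n\mathcal K^n\tilde g$ converges and satisfies the estimate. If $Z\in\cG^s$ and $Z=\mathcal KZ$, the same bound with small $\rho$ gives $Z=0$. \qed

\subsection*{Proof of Lemma \ref{forward}}

Consider functions that vanish on an initial interval where $g=0$, with $u$ satisfying the Dirichlet conditions. Use the norms
\[
\sum_n\frac{\rho^n}{(n!)^s}\|\partial_t^nu\|_{L^2(I;H^2)\cap H^1(I;L^2)}\qquad\text{and}\qquad\sum_n\frac{\rho^n}{(n!)^s}\|\partial_t^ng\|_{L^2(I;L^2)}.
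\]
On such functions $(P_0^+)^{-1}$ commutes with $\partial_t$, so it is bounded independently of $\rho$. Moreover, $P_h^+-P_0^+=b_2\partial_\xi^2+b_1\partial_\xi$, where $|b_1|_\rho+|b_2|_\rho\le C\varepsilon_*$ in $\cG^s(I;L^\infty)$. By Leibniz' rule this operator has norm at most $C\varepsilon_*$. For small $\varepsilon_*$, a Neumann series inverts $P_h^+$. The embedding $H^1(I)\subset L^\infty(I)$ then gives the bound for $|u|_{\rho/2}$. \qed

\subsection*{Proof of Lemma \ref{analytic}}

We use Angenent's parameter trick \cite{Angenent}. Let $\chi$ be smooth, supported in the interior of $I_0$, and equal to $1$ near $I$. Let $\cM_a$ be the map obtained from $\cM$ by replacing every time derivative, including those of $h$ and $p^i$, by $(1+a\chi')^{-1}\partial_t$. It is analytic in $(a,U)$, and $\cM_a(0)=0$.

Since $T\notin\cT$, the analytic implicit function theorem gives a map $\mathcal R(a,D)$, holomorphic and Lipschitz on a complex neighborhood of $(0,0)$. Its value is the only solution of $\cM_a(U)=D$ in a fixed ball of the complexified space $\cU$.

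Let $\bar D_a$ be the datum corresponding to the control $\bar f(\cdot,t+a\chi(t))$ alone, and let $D'$ be the datum corresponding to $y_0$ and the targets. Since $\bar f$ is analytic on $I_0$, the map $a\mapsto\bar D_a$ is holomorphic on a disc $|a|<a_1$. After decreasing $a_1$, its norm there is at most $C\varepsilon$. Define
\[
U^0=\mathcal R(0,\bar D_0+D').
\]
Then $\|U^0-\bar U\|\le C\delta$.

For small real $a$, the function $t\mapsto U^0(t+a\chi(t))$ has norm at most $2\|U^0\|$. It solves $\cM_a(U)=\bar D_a+D'$, because the targets vanish on $I_0$. For small $\varepsilon$ and $\delta$ it therefore equals $\mathcal R(a,\bar D_a+D')$. The same holds for $\bar U$ with $D'=0$. Consequently the map
\[
a\mapsto(U^0-\bar U)(\cdot+a\chi)
\]
extends holomorphically to $|a|<a_1$, with norm at most $C\delta$ in $\cU$.

Near $I$, its $n$-th derivative at $a=0$ is the distributional derivative $\partial_t^n(U^0-\bar U)$. By Cauchy's estimates, this derivative is bounded by $C\delta\,n!\,a_1^{-n}$ in $L^2(I;H^2)$ on each side of $\ell_0$, and in $L^2(I)$ for the component $h$. The embedding $H^1(I)\subset L^\infty(I)$ gives $|U^0-\bar U|_\rho\le C\delta$ for $\rho=a_1/2$, even with $s=1$. \qed

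\end{document}
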